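# LOWER BOUNDS FOR THE MEAN INTEGRATED SQUARED ERROR OF CLIPPED AND RESCALED KERNEL ESTIMATORS

Claude

*Autonomous unpublished manuscript*

A higher order kernel estimate is often turned into a density by deleting its negative part and rescaling. We bound the mean integrated squared error (MISE) of this procedure over all nonrandom integrable and square integrable kernels, including kernels chosen with knowledge of the true density. For a two-component normal mixture whose scale ratio grows with the sample size $n$, the best MISE is $n^{-4/5}$ up to logarithmic factors, although the uncorrected estimator attains $\sqrt{\ln n}/n$. For a sequence of three-component mixtures, the Epanechnikov kernel is asymptotically optimal among all these kernels, constant included. Over normal location mixtures with a bounded moment of order $\beta<1/2$, the worst-case rate is $n^{-(4+6\beta)/(5+4\beta)}$ up to logarithmic factors.

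It follows that the minimax regret of the corrected estimator over all two-component normal mixtures, relative to the uncorrected benchmark of Hansen (2005, *Econometric Theory* 21, 1031–1057), is $\frac15\ln n+O(\ln\ln n)$. Among Gaussian kernels the minimax order is two for all large $n$.

## 1. INTRODUCTION

The subject of this paper is the cost of making a higher order kernel estimator nonnegative. Building on Marron and Wand (1992), Hansen (2005) calculated the exact MISE of several kernel families at normal mixtures and proposed choosing the kernel order by minimax regret. His rule uses the Gaussian kernels of Wand and Schucany (1990), with an order that rises with $n$. On a grid of two-component mixtures he found its regret to be below 12%.

These estimators take negative values. Hansen suggested clipping at zero and rescaling, and left open the effect of this step on the finite-sample MISE. The step never increases the $L^1$ error (Devroye and Györfi, 1985). For squared error, the closest earlier work is Hall and Murison (1993). For a fixed kernel and a fixed density, they showed that the effect is asymptotically negligible if the tails are not too heavy. For polynomial tails, their necessary and sufficient condition is a finite moment of order greater than one. So heavy tails are known to harm a given kernel. This does not tell us whether a better kernel, perhaps changing with $n$ and with the density, avoids the harm.

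We show that in general none does. The mechanism is that negative lobes cancel where observations are dense but not around isolated observations. Clipping therefore adds mass to the sparse regions, and rescaling removes it from the dense ones. An accurate estimator must then behave almost like one with a nonnegative kernel, and it inherits the $n^{-4/5}$ barrier familiar from Rosenblatt (1956) and Epanechnikov (1969). To our knowledge, lower bounds uniform over kernels have not previously been given for this procedure. We also construct kernels that attain the bounds up to logarithmic factors.

Two qualifications are needed. First, our examples have components on widely different scales. They lie outside Hansen's grid and do not contradict his calculations, and we do not determine the sample size at which the effect becomes important. Second, the bounds concern this particular correction. Subtracting a suitable constant before clipping yields a density and never increases the integrated squared error (Gajek, 1986; Glad, Hjort, and Ushakov, 2003).

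Section 2 sets out the notation. Section 3 treats the kernels that Hansen recommends, and Section 4 treats arbitrary kernels. Section 5 gives rates under moment conditions, Section 6 gives an exact constant, and Section 7 turns to minimax regret. Section 8 concludes. The Appendix contains the proofs.

## 2. NOTATION

Write $g^\pm=\max(\pm g,0)$, $R(g)=\|g\|^2=\int g^2$, and $\|g\|_1=\int|g|$, and let $\tilde g$ be the Fourier transform of $g$. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, with $\phi=\phi_1$. The letters $c,C$ denote positive constants.

A *kernel* is any nonrandom $K\in L^1\cap L^2$ with $\int K=1$. We impose no symmetry, smoothness, or bound on either norm. For independent observations $X_1,\dots,X_n$ with density $f\in L^2$, set

$$\hat f(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad Z=\int\hat f^+\ge1,\qquad \bar f=\frac{\hat f^+}{Z}.$$

We call $\bar f$ the *corrected* estimator and write

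$$MISE_n(h,K,f)=E\|\hat f-f\|^2,\qquad MISE_n^+(h,K,f)=E\|\bar f-f\|^2 .$$

The Gaussian kernel $G_{2r}$ of order $2r$ has transform

$$\tilde G_{2r}(t)=e^{-t^2/2}\sum_{j<r}\frac{(t^2/2)^j}{j!}=P(\chi^2_{2r}>t^2).$$

Hence $R(G_{2r})\le\sqrt{2r}/\pi$ and $0\le1-\tilde G_{2r}(t)\le(t^2/2)^r/r!$. The trapezoid kernel $\lambda_2$ of Politis and Romano (1999) has transform $(2-|t|)^+-(1-|t|)^+$. The Epanechnikov kernel is $M_1(x)=\frac34(1-x^2)^+$.

We compare the best uncorrected Gaussian kernel with the best corrected kernel of any kind:

$$\mathcal M_n(f)=\inf_{r,h}MISE_n(h,G_{2r},f),\qquad \mathcal M_n^+(f)=\inf_{K,h}MISE_n^+(h,K,f).$$

Let $\mathcal N$ be the class of densities $\phi*\mu$ with $\mu$ a probability measure. It contains every normal mixture whose components have variance at least one. For $f\in\mathcal N$ we have $|\tilde f(t)|^2\le e^{-t^2}$, so the integrated squared bias of $G_{2r}$ is at most $h^{4r}$. Taking $h=1/2$ and $r=\lceil\ln n\rceil$ gives

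$$\mathcal M_n(f)\le C\,\frac{\sqrt{\ln n}}{n},\qquad f\in\mathcal N,\ n\ge2. \tag{1}$$

This is the minimax rate on $\mathcal N$ (Kim, 2014).

## 3. HIGHER ORDER GAUSSIAN KERNELS

After correction, the kernels that Hansen recommends are not uniformly consistent over two-component normal mixtures, even with the best order above two and the best bandwidth.

**THEOREM 1.** *There are absolute constants $c,C$ with the following property. If $n\ge C$, $L\ge Cn$, and $f=\frac12\phi+\frac12\phi_L$, then*

$$MISE_n^+(h,K,f)\ge c$$

*for all $h>0$ and all $K\in\{\lambda_2,G_4,G_6,G_8,\dots\}$.*

The bound (1) applies to the same densities, so the failure is due entirely to the correction.

## 4. ARBITRARY KERNELS

One might try a kernel whose negative mass shrinks with $n$, or one designed to offset the rescaling. Our main result limits every such attempt. For $n\ge3$, $0<w\le1/2$, and $L\ge1$, define

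$$Q=Q_n(w,L)=\min\left\{\Big(\frac{L}{n\sqrt{\ln n}}\Big)^{1/2},\ \Big(\frac{nw^2}{\sqrt{\ln n}}\Big)^{1/5}\right\}.$$

**THEOREM 2.** *Let $g$ be a finite mixture of centered normal densities. There are constants $c,C$, depending only on $g$, such that whenever $Q\ge C$,*

$$\mathcal M_n^+\big((1-w)g+w\phi_L\big)\ge c\,\frac Qn .$$

The next result provides matching kernels.

**THEOREM 3.** *Let $d=\lceil\ln n\rceil$. There is an absolute constant $C$ such that for $n\ge C$, $f\in\mathcal N$, and $1/n\le\nu\le1$,*

$$\mathcal M_n^+(f)\le C\left(\frac{d^3}{n\sqrt\nu}+d^2\nu^2P_\nu^2\right),\qquad P_\nu=P\Big(|X_1|>\frac{n}{100\,\nu d^3}\Big).$$

*The bound is met by a bounded symmetric kernel with compact support.*

This kernel has three parts. The first is a narrow Epanechnikov kernel. The second is a wider polynomial kernel of weight $\nu$ that cancels the bias, in the spirit of Schucany and Sommers (1977). The third is a very wide, shallow negative plateau, which imitates the shift of Gajek (1986) and Glad et al. (2003). The depth of the plateau depends on $f$, so the theorem describes the infeasible optimum.

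**COROLLARY 1.** *For $f=(1-w)\phi+w\phi_L$ and $Q\ge C$,*

$$c\,\frac Qn\le\mathcal M_n^+(f)\le C(\ln n)^6\,\frac Qn,$$

*with absolute constants.*

For example, take $w=1/2$ and $L=n^\ell$. Up to logarithmic factors, the best corrected MISE is $n^{(\ell-3)/2}$ for $1<\ell\le7/5$ and $n^{-4/5}$ for $\ell\ge7/5$.

## 5. MOMENT CONDITIONS

Define

$$\mathcal N_\beta=\Big\{f\in\mathcal N:\int|x|^\beta f(x)\,dx\le2\Big\},\qquad \alpha=\frac{4+6\beta}{5+4\beta}.$$

**THEOREM 4.** *Fix $0<\beta<1/2$. For all large $n$,*

$$c(\ln n)^{-1/4}n^{-\alpha}\le\sup_{f\in\mathcal N_\beta}\mathcal M_n^+(f)\le C(\ln n)^5n^{-\alpha}.$$

*The upper bound also holds for $\beta=1/2$, where $\alpha=1$. Moreover, for each $0<\beta<1/2$ there is a single scale mixture of centered normals $f\in\mathcal N_\beta$ such that $\mathcal M_n^+(f)\ge n^{-\alpha}/\ln n$ for infinitely many $n$.*

The last statement shows that the loss occurs at a fixed symmetric unimodal density. The critical moment order is one in the fixed-kernel setting of Hall and Murison. When the kernel may be tailored to the density, the critical order for a polynomial loss is one half.

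## 6. AN EXACT CONSTANT

Corollary 1 leaves room for signed kernels to gain a logarithmic factor over nonnegative ones. With a third mixture component, they gain nothing to first order.

**THEOREM 5.** *Let $\kappa=1/\ln n$ and, for large $n$,*

$$f_n=\kappa\phi+\kappa^4\phi_{\kappa^3}+(1-\kappa-\kappa^4)\phi_{n^2}.$$

*Then as $n\to\infty$,*

$$\mathcal M_n^+(f_n)\sim\inf_hMISE_n(h,M_1,f_n)\sim\frac34\Big(\frac{R(f_n'')}{15}\Big)^{1/5}n^{-4/5}.$$

The classical optimality of $M_1$ is among nonnegative kernels. Here its competitors include kernels of every order. By (1) and a change of scale, the uncorrected optimum at $f_n$ is only $O((\ln n)^{7/2}/n)$.

## 7. MINIMAX REGRET KERNELS

For a density class $\mathcal F$, define

$$\operatorname{Regret}_n^+(K)=\sup_{f\in\mathcal F}\ \ln\frac{\inf_hMISE_n^+(h,K,f)}{\mathcal M_n(f)} .$$

The denominator is Hansen's benchmark for the Gaussian class. By the shift correction mentioned in Section 1, estimators that are true densities can do at least as well as this benchmark.

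**THEOREM 6.** *Let $\mathcal F$ be a class of square integrable densities containing all two-component normal mixtures. There is an absolute constant $C$ such that for $n\ge C$,*

$$\tfrac15\ln n-\tfrac35\ln\ln n-C\le\inf_K\operatorname{Regret}_n^+(K)\le\operatorname{Regret}_n^+(\phi)\le\tfrac15\ln n+\ln32,$$

*while for every $K\in\{\lambda_2,G_4,G_6,\dots\}$,*

$$\operatorname{Regret}_n^+(K)\ge\ln n-\tfrac12\ln\ln n-C .$$

*In particular, $G_2=\phi$ is the unique minimax regret kernel in the Gaussian class for all large $n$.*

## 8. CONCLUSION

No bound on the regret that is uniform in $n$ and over two-component normal mixtures can hold for the clipped and rescaled estimator, whatever the kernel. In the worst case the correction removes the whole first-order advantage of signed kernels over the Epanechnikov kernel. Users of higher order kernels who need a true density should therefore shift and clip. Our bounds cover kernels and bandwidths that depend on $n$ and $f$. We have not treated those selected from the same sample.

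## APPENDIX: Proofs

Limits are taken along arbitrary sequences in which $n\to\infty$ and both $f$ and $K$ may vary. The bandwidth is absorbed into $K$ unless it is displayed. We write $Y=O_p(\theta Z)$ for $Y/Z=O_p(\theta)$. Note that $\|\hat f\|_1=2Z-1$.

We begin with three lemmas. The first uses a theorem of Kleitman (1970; see Bollobás, 1986, Ch. 4): given $j$ vectors of norm at least $\delta$ in a normed space, at most $\binom j{\lfloor j/2\rfloor}$ of their $2^j$ subset sums lie in any open ball of radius $\delta/2$.

**LEMMA A.1.** $P(\|K\|_1\le16nZ)\to1$.

**Proof.** Put $k=\|K\|_1$ and $K_i=K(\cdot-X_i)$. It suffices to show that $\|\sum K_i\|_1\ge k/8$ with probability tending to one.

Suppose first that $P(\|K_1-K_2\|_1\ge k/4)\ge1/16$. Generate the sample by drawing $n$ independent pairs of observations and selecting one from each pair by a fair coin. With probability tending to one, at least $n/32$ pairs give translates of $K$ at distance at least $k/4$. Condition on all the pairs and on the coins of the remaining pairs. Kleitman's theorem bounds the probability that $\|\sum K_i\|_1<k/8$ by $O(n^{-1/2})$.

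Otherwise $E\|K_1-K_2\|_1\le k/4+2k/16$, so Jensen's inequality gives $\|K*f\|_1\ge5k/8$. The variables $\int K_i\operatorname{sign}(K*f)$ are independent, bounded by $k$, and have mean at least $5k/8$. By Chebyshev's inequality, $\|\sum K_i\|_1\ge nk/2$ with probability $1-O(1/n)$. ∎

Now let $f=(1-w)g+w\phi_L$, where $g$ is any density and $0<w<1$. Label an observation *core* or *wide* according as it is drawn from $g$ or $\phi_L$. Given $A>0$, call a wide observation *isolated* if it is farther than $2A$ from zero and from all other observations. Let $N$ be the number of isolated observations. Their intervals $I_i=[X_i-A,X_i+A]$ are disjoint from each other and from $[-A,A]$. Put

$$\theta=\frac{nwA}L,\qquad \rho(x)=\frac1n\sum_{i\text{ wide}}|K(x-X_i)| .$$

**LEMMA A.2.** *We have $N/n=w+O_p(n^{-1/2}+\theta)$ and $\int_{-A}^A\rho=O_p(\theta Z)$. For either sign and any function $0\le\chi\le1$ supported in $[-A,A]$,*

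$$\sum_{i\text{ isolated}}\int\chi(x-X_i)\hat f^\pm(x)\,dx\ge\frac Nn\int\chi K^\pm-O_p(\theta Z). \tag{A.1}$$

**Proof.** A wide observation has density at most $1/L$ and is independent of the others. Thus each observation is wide but not isolated with probability at most $4\theta$, which gives the first claim. The second follows from $E\int_{-A}^A\rho\le2\theta\|K\|_1/n$ and Lemma A.1.

Let $\hat f_{-i}=\hat f-K(\cdot-X_i)/n$, which is independent of observation $i$. Then

$$E\sum_{i\text{ wide}}\frac{\int_{I_i}|\hat f_{-i}|}{\|\hat f_{-i}\|_1}\le2\theta .$$

By Lemma A.1, $\max_i\|\hat f_{-i}\|_1\le18Z$ with probability tending to one. Since $\hat f^\pm\ge K^\pm(\cdot-X_i)/n-|\hat f_{-i}|$, (A.1) follows. ∎

The next lemma shows that an accurate corrected estimator is close, on the core, to an estimator with a nonnegative kernel. Choose $a\ge3$ with $\int_{|x|>a}g\le n^{-2}$, and set $I_0=[-a,a]$ and $A=2a$. Define

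$$m=\int_{-A}^AK^+,\qquad \gamma=\frac mZ,\qquad p=\frac{K^+1_{[-A,A]}}m,\qquad q=\frac{K^-1_{[-A,A]}}m,$$

$$u(x)=\frac1n\sum_{i\text{ core}}p(x-X_i),\qquad v(x)=\frac1n\sum_{i\text{ core}}q(x-X_i),\qquad W=\min(u,v).$$

**LEMMA A.3.** *Suppose $E\|\bar f-f\|^2\le\varepsilon^2$. Put $\eta=\sqrt a\,\varepsilon+n^{-1/2}+\theta$ and $\Delta=\eta/\{w(1-w)\}$, and assume $\Delta\to0$. Then $m>0$ eventually, and*

$$\int_{I_0}|\bar f-\gamma(u-W)|=O_p(\theta), \tag{A.2}$$

$$|\gamma-1|+\int_{I_0}W+\int_{I_0}|\bar f-u|=O_p(\Delta). \tag{A.3}$$

**Proof.** By the Cauchy–Schwarz inequality,

$$\int_{I_0}\bar f\ge1-w-O_p(\eta). \tag{A.4}$$

With probability tending to one, all core observations lie in $I_0$. Their contribution to $\hat f$ on $I_0$ then involves only the restriction of $K$ to $[-A,A]$. If $m=0$ along a subsequence, then $\int_{I_0}\bar f\le\int_{I_0}\rho/Z=O_p(\theta)$, contradicting (A.4). For $m>0$ we have $|\bar f-\gamma(u-v)^+|\le\rho/Z$ on $I_0$. This gives (A.2), since $(u-v)^+=u-W$.

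By (A.4), the mass of $\bar f$ outside $I_0$ is at most $w+O_p(\eta)$. By (A.1), it is at least $\gamma N/n-O_p(\theta)$. Hence $\gamma\le1+O_p(\Delta)$.

Also $\int u=1-w+O_p(n^{-1/2})$, and (A.2) and (A.4) give

$$\gamma\int u-\gamma\int_{I_0}W\ge1-w-O_p(\eta).$$

This implies first that $\gamma\ge1-O_p(\Delta)$, and then that $\int_{I_0}W=O_p(\Delta)$. The last term of (A.3) is now bounded using (A.2). ∎

**Proof of Theorem 1.** Replace $G_{2r}$ by $(2r-2)^{-1/2}G_{2r}(x/\sqrt{2r-2})$, which only relabels the bandwidth. All the kernels in question then satisfy $|\tilde K|\le1$ and $R(K)\le1$, and each takes both signs. Theorem 3 of Hansen (2005) states that the rescaled $G_{2r}$ converge pointwise to $\sin x/(\pi x)$ as $r\to\infty$. By Fatou's lemma there are therefore $A_0,\nu_0>0$ such that $\int_{-A_0}^{A_0}K^\pm\ge\nu_0$ for both signs and all these kernels.

If the theorem fails, there is a sequence with $n\to\infty$, $L/n\to\infty$, and $E\|\bar f-f\|^2\to0$. Since $\|\bar f\|^2\le1/h$ and $\|f\|\ge\|\phi\|/2$, the bandwidth is bounded. Apply Lemma A.2 with $A=A_0h$, so that $\theta\to0$. Because $Z-1=\int\hat f^-$, (A.1) gives

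$$1/Z\le(1+\nu_0/2)^{-1}+o_p(1).$$

Let $U$ be the union of the isolated intervals. Then $E\|f1_U\|^2\le2\theta R(f)\to0$, and (A.1) gives

$$\frac{\nu_0N}{nZ}\le\sqrt{2nA}\,\big(\|\bar f-f\|+\|f1_U\|\big)+O_p(\theta)=o_p(\sqrt{nh}).$$

Thus $1/(Z\sqrt{nh})=o_p(1)$. Finally, $\|E\hat f\|\le\|f\|$ and $E\|\hat f-E\hat f\|^2\le1/(nh)$, so

$$\|\bar f\|\le\frac{\|\hat f\|}Z\le\frac{\|f\|}{1+\nu_0/2}+o_p(1).$$

This contradicts $\|\bar f-f\|=o_p(1)$. ∎

**Proof of Theorem 2.** If the theorem fails, there is a sequence with $Q\to\infty$ and $E\|\bar f-f\|^2\le\varepsilon^2=o(Q/n)$, where $\varepsilon>0$. Then $n\to\infty$ and $\varepsilon\to0$. Take $a$ to be a large multiple of $\sqrt{\ln n}$. The definition of $Q$ gives

$$\theta/w=O(Q^{-2}),\qquad \sqrt a\,\varepsilon/w=o(Q^{-2}),\qquad n^{-1/2}/w=O(Q^{-5/2}).$$

So Lemma A.3 applies with $\Delta=O(Q^{-2})$.

*Step 1: $p$ is concentrated.* As $g$ is bounded and symmetric,

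$$\int gu=(1-w)\int(g*g)\,p+O_p(n^{-1/2}).$$

By (A.3),

$$\int gu\ge\int_{I_0}gf-O_p(\Delta)\ge(1-w)(g*g)(0)-O_p(\Delta).$$

Since $g*g$ is a mixture of centered normals, $(g*g)(0)-(g*g)(s)\ge c\min(s^2,1)$. The nonrandom quantity $\int\min(s^2,1)p(s)\,ds$ is therefore $O(Q^{-2})$. Choosing $b$ so that $Qb\to\infty$ slowly enough, we obtain

$$b\to0,\qquad nb\varepsilon^2\to0,\qquad \int_{|s|>b}p\to0. \tag{A.5}$$

*Step 2: accuracy limits the fluctuations.* Let $x,y$ be independent and uniform on $[-1,1]$, and let $X_1',\dots,X_n'$ be a second sample, all independent of the first. Define

$$\xi_i=\frac{K(x-X_i)}{f(x)}-\frac{K(y-X_i)}{f(y)},$$

and define $\xi_i'$ in the same way from $X_i'$. On $[-1,1]$ we have $f\ge c_0>0$. So $\bar f(x)/f(x)=1+O_p(\varepsilon)$, and likewise at $y$. In particular, $\hat f$ is positive at both points with probability tending to one. Hence

$$\sum_i\xi_i=O_p(nZ\varepsilon)=O_p(nm\varepsilon),$$

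and the same bound holds for $\sum_i\xi_i'$.

Given $x$, $y$, and the values $|\xi_i-\xi_i'|$, the signs of the nonzero differences are independent and symmetric. By the Paley–Zygmund inequality, $|\sum\pm t_i|\ge\frac12(\sum t_i^2)^{1/2}$ with probability at least $3/16$ for any reals $t_i$. Therefore

$$\Big(\sum_i(\xi_i-\xi_i')^2\Big)^{1/2}=O_p(nm\varepsilon). \tag{A.6}$$

We also need a bound on a single term. When $\hat f(x)>0$ and all core observations lie in $I_0$,

$$\frac1n\sum_i|K(x-X_i)|\le\frac2n\sum_iK^+(x-X_i)\le2mu(x)+2\rho(x)=O_p(m).$$

At most $n/M$ of these terms exceed $M$ times their average. Exchangeability thus gives $K(x-X_1)=O_p(m)$. The same holds at $y$ and for the second sample, so $\xi_1'=O_p(m)$.

*Step 3: contradiction.* Let $\mathcal S$ be the set of core indices with $|x-X_i|\le b$ and $K(x-X_i)>0$. Then $E|\mathcal S|\le nb$. By (A.3), $u(x)=f(x)+o_p(1)$. By (A.5), indices outside $\mathcal S$ contribute $o_p(1)$ to $u(x)$. Thus

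$$\sum_{i\in\mathcal S}\frac{K(x-X_i)}{f(x)}=nm(1+o_p(1)). \tag{A.7}$$

Call $i\in\mathcal S$ *bad* if $K(y-X_i)>Mm$ or $|\xi_i'|>Mm$. For $i\in\mathcal S$ we have $y-X_i\in[-A,A]$. So, given $x$ and the first sample, the first event has probability at most $1/(2M)$. Given $x$ and $y$, the $\xi_i'$ are identically distributed and independent of the first sample. The expected share of the sum (A.7) carried by bad indices is therefore at most

$$1/(2M)+P(|\xi_1'|>Mm).$$

Fix $M$ so that this is eventually below $1/8$. With probability at least $3/4$, the bad indices then carry at most half of (A.7). Every other $i\in\mathcal S$ satisfies

$$\xi_i-\xi_i'\ge K(x-X_i)/f(x)-(1+1/c_0)Mm .$$

Since $|\mathcal S|=o_p(n)$, we conclude that eventually $\sum_{i\in\mathcal S}|\xi_i-\xi_i'|\ge nm/4$ with probability at least $1/2$. But by (A.5), (A.6), and the Cauchy–Schwarz inequality, this sum is $O_p(\sqrt{nb}\,nm\varepsilon)=o_p(nm)$. ∎

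**Proof of Theorem 3.** All remainders in this proof are uniform in $f=\phi*\mu$ and $\nu$.

*Step 1: canceling the bias.* Put $h=\sqrt\nu/d^3$ and $M(x)=M_1(x/h)/h$. Consider polynomials $P$ of degree less than $d$ on $[-1/d,1/d]$. The Legendre expansion gives $\|P\|_\infty^2\le d^3\|P\|^2/2$. Markov's polynomial inequality, applied twice, gives $\|P''\|_\infty\le d^6\|P\|_\infty$. Hence the linear functional

$$P\mapsto\int PM+\nu^{-1}\Big(P(0)-\int PM\Big)$$

is bounded in absolute value by $\frac32\|P\|_\infty$. It can therefore be written as $\int PJ$, where $J$ is an even polynomial on this interval, zero elsewhere, and

$$\int J=1,\qquad R(J)\le2d^3,\qquad \|J\|_1\le2d .$$

The kernel $K_0=(1-\nu)M+\nu J$ satisfies $\int PK_0=P(0)$ for all these $P$, and $R(K_0)\le Cd^3/\sqrt\nu$. Let $\zeta=K_0*\phi-\phi$. Both the $L^1$ and $L^2$ norms of $\phi^{(d)}$ are at most $\sqrt{d!}$. Taylor's theorem then bounds both norms of $\zeta$ by $(1+2d)d^{-d}=o(n^{-2})$.

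*Step 2: a small shift pays for the clipping.* Let $S(x)=n^{-1}\sum_iJ(x-X_i)$ and $t=3d^3/n$. We claim that

$$E\int(S-t)^+\le1+o(1/n). \tag{A.8}$$

For a random variable $Y$, put $y_0=\max\{EY,\operatorname{Var}(Y)/(4t)\}$. Shift $Y$ upward to have mean $y_0$ and use $2z^+=z+|z|$, as in Scarf (1958). This gives

$$E(Y-t)^+\le\tfrac12\Big(y_0-t+\sqrt{(y_0-t)^2+\operatorname{Var}Y}\Big)\le y_0 .$$

Apply this to $S(x)$ and use convexity of the maximum to remove $\mu$:

$$E\int(S-t)^+\le\int\max\Big\{J*\phi,\ \frac{J^2*\phi}{12d^3}\Big\}.$$

For $|x|\le d$ we have $M*\phi(x)\le e^{h^2x^2/2}\phi(x)\le e^{\nu/2}\phi(x)$. As $(1-\nu)e^{\nu/2}\le1-\nu/2$, it follows that on this range

$$J*\phi=\nu^{-1}\{\phi-(1-\nu)M*\phi+\zeta\}\ge\phi/2-|\zeta|/\nu .$$

On the same range $J^2*\phi\le6d^3\phi$, so the maximum is at most $J*\phi+|\zeta|/\nu$. For $|x|>d$, both entries of the maximum are at most $2d\,\phi(|x|-1)$ in absolute value. Integrating proves (A.8).

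*Step 3: building the shift into the kernel.* Let $\Lambda=1/(32\nu t)=n/(96\nu d^3)$, and let $B$ be the uniform density on $[-2\Lambda,2\Lambda]$. For $0\le\tau\le1/2$, put

$$\hat f_\tau(x)=\frac1n\sum_i(K_0-\tau B)(x-X_i),\qquad Z_\tau=\int\hat f_\tau^+\ge\tfrac12 .$$

Then $\hat f_\tau^+/Z_\tau$ is the corrected estimator for the kernel $(K_0-\tau B)/(1-\tau)$. We always have $Z_\tau\le1+2d\nu$.

Suppose $P_\nu\le1/2$. Except with probability at most $e^{-n/8}$, at least $n/4$ observations lie in $[-\Lambda,\Lambda]$. On that event the plateau term at $\tau=1/2$ subtracts at least $\nu t$ throughout $[-\Lambda,\Lambda]$, so

$$Z_{1/2}\le1-\nu+\nu\int(S-t)^++\nu\int_{|x|>\Lambda}|S| .$$

For large $n$ the last integral has mean at most $2dP_\nu$. By (A.8),

$$EZ_{1/2}\le1+4d\nu P_\nu+1/n .$$

If $P_\nu>1/2$, this inequality follows from $Z_\tau\le1+2d\nu$. Since $EZ_0\ge1$ and $EZ_\tau$ is continuous in $\tau$, some $\tau$ satisfies $|EZ_\tau-1|\le4d\nu P_\nu+1/n$.

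Changing one observation changes $Z_\tau$ by $O(d/n)$. The Efron–Stein inequality gives $\operatorname{Var}Z_\tau=O(d^2/n)$. Also

$$E\|\hat f_\tau-f\|^2\le2R(K_0)/n+2R(\zeta)+2R(B)\le\frac{Cd^3}{n\sqrt\nu}.$$

The theorem follows from $\|\hat f_\tau^+/Z_\tau-f\|\le2\|\hat f_\tau-f\|+2|Z_\tau-1|\,\|f\|$ and $\|f\|\le1$. ∎

**Proof of Corollary 1.** The lower bound is Theorem 2. For the upper bound, use Theorem 3 with $\nu=\max\{(nw^2)^{-2/5},\,n/(Ld^4)\}$. This lies in $[1/n,1]$ and satisfies $\nu^{-1/2}\le d^{9/4}Q$. If the first entry is the larger, then $P_\nu\le w+o(1/n)$ and $\nu^2w^2=1/(n\sqrt\nu)$. Otherwise $P_\nu=P(|X_1|>Ld/100)=o(1/n)$. ∎

**Proof of Theorem 4.** For the upper bound, take $\nu=n^{-2(1-\alpha)}$ in Theorem 3. Markov's inequality gives $P_\nu\le2(100\nu d^3/n)^\beta$, and

$$\nu^{2+2\beta}n^{-2\beta}=1/(n\sqrt\nu)=n^{-\alpha}.$$

For the lower bounds, take $L=n^{7/(5+4\beta)}$ and $w=2^{-j}L^{-\beta}$ with $j\ge1$. Then

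$$Q\ge2^{-j}n^{1-\alpha}(\ln n)^{-1/4}.$$

With $j=1$ and $g=\phi$, the mixture belongs to $\mathcal N_\beta$, and Theorem 2 gives the first lower bound.

For the single density, put $g_0=\phi$ and $g_j=(1-w_j)g_{j-1}+w_j\phi_{L_j}$, where $w_j,L_j$ are the values above at $n=n_j$. By Theorem 2 we can choose $n_1<n_2<\cdots$ successively so that

$$\mathcal M^+_{n_j}(g_j)\ge n_j^{-\alpha}/\sqrt{\ln n_j},\qquad w_{j+1}\le2^{-j-1}n_j^{-2}.$$

The $g_j$ converge to a normal scale mixture $f$ with $\int|x|^\beta f\le1+\sum_j2^{-j}=2$. For each $j$ we can write $f=(1-\delta_j)g_j+\delta_jg_j^*$ with $g_j^*\in\mathcal N$ and $\delta_j\le n_j^{-2}$. In particular $\|f-g_j\|\le\delta_j$. Restricting to the event that all observations come from $g_j$ gives

$$\mathcal M^+_{n_j}(f)^{1/2}\ge(1-\delta_j)^{n_j/2}\big(\mathcal M^+_{n_j}(g_j)^{1/2}-\delta_j\big).$$

This proves the claim for all large $j$. ∎

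**Proof of Theorem 5.** Write $f=f_n$, $\sigma=\kappa^3$, and $V=R(f'')$. Then $V\sim\kappa^2\sigma^2R(\phi_\sigma'')=\kappa^{-7}R(\phi'')$. Put

$$h=\Big(\frac{15}{nV}\Big)^{1/5},\qquad \varepsilon^2=\frac3{4nh},$$

so that $\varepsilon^2$ is the last expression in the theorem. The correction has no effect on $M_1$, and Taylor's theorem gives

$$MISE_n(h,M_1,f)\le\frac3{5nh}+\frac{h^4V}{100}=\varepsilon^2 .$$

It remains to show that any sequence of kernels with $E\|\bar f-f\|^2\le\varepsilon^2$ satisfies $\|\bar f-f\|^2\ge(1-o_p(1))\varepsilon^2$.

The core part of $f$ is $f_0=\kappa(\phi+\sigma\phi_\sigma)$, and $\kappa\phi\le f_0\le2\kappa\phi$. Lemma A.3 applies with $a=2\sqrt{\ln n}$, $w\to1$, $\theta=O(a/n)$, and $\Delta\asymp\kappa^{-5/4}\varepsilon$. Let

$$\chi(s)=(1-s^2/h^2)^+,\qquad z=1-\int\chi p=h^{-2}\int\min(s^2,h^2)p(s)\,ds\in[0,1].$$

*Step 1: error at the isolated observations.* The function $\Psi=\sum_{i\text{ isolated}}\chi(\cdot-X_i)$ vanishes on $I_0$. It satisfies $R(\Psi)\le16nh/15$ and $\int f\Psi\le n^{-2}+2h/n$. By (A.1) and (A.3), $\int\bar f\Psi\ge1-z-o_p(1)$. Hence

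$$\int_{I_0^c}(\bar f-f)^2\ge\frac{15}{16nh}\big\{(1-z)^2-o_p(1)\big\}. \tag{A.9}$$

*Step 2: the cancellation $W$ is spread out.* We show that

$$\sup_{|x|\le1}EW(x)=O(\Delta). \tag{A.10}$$

Since $\int\hat f^-\le Z$, (A.1) gives $\int q=O(1)$. On the subset of $[-2,2]$ where $v>u$, we have $u-W=0$ and $f\ge c\kappa$. By (A.2), this subset has measure $O_p(\varepsilon/\kappa)=O_p(\Delta)$. Elsewhere $v=W$. Thus (A.3) gives

$$Y=\int_{-2}^2(1-e^{-v})=O_p(\Delta).$$

Changing one labeled observation changes $Y$ by $O(1/n)$. So $\operatorname{Var}Y=O(1/n)$, and therefore $EY=O(\Delta)$. Define

$$H(x)=n\int(1-e^{-q(s)/n})f_0(x-s)\,ds .$$

Then $Ee^{-v(x)}=(1-H(x)/n)^n$, so $1-e^{-H}\le E(1-e^{-v})\le H$. Consequently there are points $x_1\in[1,2]$ and $x_2\in[-2,-1]$ at which $H=O(\Delta)$. For $|x|\le1$ and every $s$,

$$\phi(x-s)\le e^2\{\phi(x_1-s)+\phi(x_2-s)\}.$$

Hence $H=O(\Delta)$ uniformly on $[-1,1]$.

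No observation contributes to both $u(x)$ and $v(x)$. Leaving out one observation at a time therefore gives $E[u1\{v\ge1\}]\le Eu\cdot P(v\ge1)$ at each $x$. Since $Eu=p*f_0\le1$, we obtain $EW\le E\min(v,1)\le2H$. This proves (A.10).

*Step 3: error at the narrow component.* Let $\psi=-\phi_\sigma''/\|\phi_\sigma''\|$. Then

$$\|\psi\|=1,\qquad \|\psi\|_1=O(\sigma^{1/2}),\qquad \|\psi\|_\infty=O(\sigma^{-1/2}),\qquad \sup_{|x|>1}|\psi|=o(1/n).$$

By (A.2), (A.3), (A.10), and $Eu\le1$,

$$\int_{-1}^1|\psi|\,|\bar f-u|=O_p(\theta\sigma^{-1/2}+\Delta\sigma^{1/2})=o_p(\varepsilon).$$

Also $\int\psi(u-Eu)=O_p((n\sigma)^{-1/2})=o_p(\varepsilon)$, and the wide component of $f$ is at most $n^{-2}$. Thus

$$\int_{-1}^1\psi(f-\bar f)=\int\psi(f_0-p*f_0)+o_p(\varepsilon). \tag{A.11}$$

Because $\tilde\psi\ge0$ and $\tilde f_0\ge\kappa\sigma\tilde\phi_\sigma$, Parseval's equality gives

$$\int\psi(x)\{f_0(x)-f_0(x-s)\}\,dx\ge\frac{\kappa\sigma\,\|\phi_\sigma'-\phi_\sigma'(\cdot-s)\|^2}{2\|\phi_\sigma''\|}\ge\frac{1-o(1)}2\sqrt V\min(s^2,h^2),$$

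uniformly in $s$. The last step uses $h/\sigma\to0$ and two facts about $\|\phi'-\phi'(\cdot-t)\|^2$: it is asymptotic to $R(\phi'')t^2$ at zero, and it is bounded away from zero outside any neighborhood of zero.

Integrate this inequality against $p$. By (A.11) and $Vh^4=15/(nh)$,

$$\int_{-1}^1(\bar f-f)^2\ge\frac{15}{4nh}\{z^2-o_p(1)\}. \tag{A.12}$$

Finally, add (A.9) and (A.12) and use $\frac{15}{16}(1-z)^2+\frac{15}4z^2\ge\frac34$. ∎

**Proof of Theorem 6.** For the lower bounds take $f=\frac12\phi+\frac12\phi_{n^2}$, for which $Q\asymp n^{1/5}(\ln n)^{-1/10}$, and combine (1) with Theorems 1 and 2.

For the upper bound let $f\in L^2$ be any density, and put $S=|\tilde f|^2$. For symmetric $K$,

$$\pi\,MISE_n(h,K,f)=\int_0^\infty\Big\{\frac1n\tilde K(ht)^2(1-S(t))+(1-\tilde K(ht))^2S(t)\Big\}dt .$$

Fix $r$ and $h$, and define $T$ by $\tilde G_{2r}(hT)=1/2$. Since $\tilde G_{2r}$ decreases from one to zero,

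$$4\pi\,MISE_n(h,G_{2r},f)\ge\frac1n\int_0^T(1-S)+\int_T^\infty S .$$

The function $S$ is a real characteristic function, so $1-S(2t)\le4(1-S(t))$. Integrating over $[T/2,T]$ gives $T\le8\int_0^T(1-S)+\int_T^\infty S$. Therefore

$$\frac Tn+\int_T^\infty S\le32\pi\,MISE_n(h,G_{2r},f).$$

With $h_0=n^{-1/5}/T$, the normal kernel satisfies

$$\pi\,MISE_n(h_0,\phi,f)\le\frac{\sqrt\pi}{2nh_0}+\frac{h_0^4T^5}{20}+\int_T^\infty S\le n^{1/5}\Big(\frac Tn+\int_T^\infty S\Big).$$

The correction has no effect on $\phi$, so $\inf_hMISE_n^+(h,\phi,f)\le32n^{1/5}\mathcal M_n(f)$. ∎
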